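# Second-Order Min-Max Optimization with a Low-Dimensional Player: Acceleration and Near-Optimal Complexity under Inexact Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second-order oracle complexity of finding an $\epsilon$-saddle point of a convex-concave function with $\rho$-Lipschitz Hessian, on domains of diameter $D$, when one player has dimension $n$. Let $Q=\rho D^3/\epsilon$. We give a deterministic regularized Newton-type method that uses $\tilde O(n+n^{4/7}Q^{2/7})$ oracle calls. This improves on the optimal dimension-free bound $\tilde\Theta(Q^{2/5})$ whenever $n$ is polynomially smaller than $Q^{1/5}$.

The guarantee persists if each player sees only its own smooth surrogate of the payoff, convex or concave in its own variable and accurate to $\epsilon/16$. Suppose that the allowed error is $\gamma\epsilon$ for a fixed $\gamma\in(0,1/16]$ and that the other player's dimension is large. We prove that the complexity is then
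$$\tilde\Theta\big(\min\{n^{4/7}Q^{2/7},\;Q^{2/3}\}\big)$$
for every $n$, even for randomized algorithms. In this model, the dimension interpolates between the optimal rate for convex minimization and the classical $\epsilon^{-2/3}$ rate of Newton extragradient methods. The lower bound needs the inexactness: for exact oracles, we do not determine the optimal dependence on $n$.

## 1 Introduction

Let $X\subset\mathbb R^m$ and $Y\subset\mathbb R^n$ be compact convex sets of diameter at most $D$. We consider the problem
$$\min_{x\in X}\max_{y\in Y} f(x,y),\tag{1.1}$$
where $f$ is convex in $x$, concave in $y$, and has a $\rho$-Lipschitz Hessian. The target accuracy is $\epsilon$, and $Q=\rho D^3/\epsilon$ throughout.

Monteiro and Svaiter [2012] obtained the rate $\tilde O(Q^{2/3})$ for this problem. Lin, Mertikopoulos and Jordan [2022] attained $O(Q^{2/3})$ in the unconstrained case with explicit steps and inexact Hessians. They asked whether second-order min-max methods can stay optimal under inexact information. The exponent $2/3$ was then believed to be optimal, but the supporting lower bounds let the diameter depend on $\epsilon$ [Chen et al., 2026]. Chen et al. [2025] improved the exponent, and the dimension-free complexity with exact oracles is now known to be $\tilde\Theta(Q^{2/5})$ [H. Zhang et al., 2026, X. Zhang et al., 2026, Jiang and Yoon, 2026, Li et al., 2026]. Convex minimization is easier, with complexity $\Theta(Q^{2/7})$ [Arjevani et al., 2019, Carmon et al., 2022, Kovalev and Gasnikov, 2022].

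Many applications lie between these two cases because one player is small. In the AUC maximization problem of Lin, Mertikopoulos and Jordan [2022], for example, $y$ is a scalar. The usual approach runs a cutting-plane method in $y$ and solves a minimization problem for each cut [Gladin et al., 2021, Xu, 2022]. With an optimal second-order inner solver, this costs $\tilde O(nQ^{2/7})$ calls. Fomin and Gasnikov [2026] show that inner work can be reused across cuts in the first-order, strongly convex setting. These results lead to the following question:

**How much second-order acceleration does a player of dimension $n$ allow, and how much of it survives inexact information?**

Our first result is a method with complexity $\tilde O(n+n^{4/7}Q^{2/7})$. Up to logarithms, it extends the range in which $Q^{2/5}$ can be beaten from $n\ll Q^{4/35}$ to $n\ll Q^{1/5}$. Its Newton steps need no line search and use only the $xx$-block of the Hessian, which may be sub-sampled.

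Our second result determines the complexity when payoffs are inexact. In this model the minimizing player has a surrogate that is convex in $x$, and the maximizing player has one that is concave in $y$. Both are within $\delta$ of $f$, so the players face a convex game that is zero-sum up to $2\delta$. When $\delta$ is a small fixed fraction of $\epsilon$, the exponents $4/7$ and $2/7$ are optimal for all $n\le Q^{2/3}$. For larger $n$ the optimal rate is $Q^{2/3}$. Thus the classical rate is optimal in this model, and no method with rate $Q^{2/5}$ can tolerate such errors.

Devolder et al. [2014] found a trade-off between acceleration and robustness for first-order minimization. Agafonov et al. [2024] proved high-dimensional lower bounds for exact operator values with perturbed Jacobians. Our model differs from both, since the oracle returns exact derivatives of two fixed smooth functions.

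Our algorithm builds on level methods [Lemaréchal et al., 1995, Lan, 2015], the relative-error step of Monteiro and Svaiter [2013], and the center-of-gravity method. Our lower bound uses smoothed Nemirovski-type functions [Agarwal and Hazan, 2018] and the random rotation argument of Woodworth and Srebro [2016] and Carmon et al. [2020].

**Notation and Organization.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The notation $\tilde O$ and $\tilde\Theta$ hides logarithms of $Q$ and $M/\epsilon$, where $M$ bounds $|f|$. Section 2 sets up the problem. Sections 3 and 4 prove the two upper bounds, and Section 5 proves the lower bound.

## 2 Preliminaries

**Definition 2.1** A function $h$ is *$\rho$-Hessian Lipschitz* if $\|\nabla^2h(z)-\nabla^2h(z')\|\le\rho\|z-z'\|$ for all $z,z'$ in its domain.

**Definition 2.2** A point $(\hat x,\hat y)\in X\times Y$ is an *$\epsilon$-saddle point* if
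$$\mathrm{GAP}(\hat x,\hat y):=\max_{y\in Y}f(\hat x,y)-\min_{x\in X}f(x,\hat y)\le\epsilon.$$

For an unconstrained problem, take balls $X$ and $Y$ that contain a saddle point $(x^\star,y^\star)$. Then $\mathrm{GAP}$ dominates the restricted gap $f(\hat x,y^\star)-f(x^\star,\hat y)$.

**Assumption 2.3** The sets $X$ and $Y$ are compact and convex, with nonempty interiors and diameters at most $D$. On $X\times Y$, the function $f$ is convex-concave and $\rho$-Hessian Lipschitz, and $|f|\le M$ for some $M\ge\epsilon$. The sets and constants are known.

**Condition 2.4 (Inexact payoffs)** There are $\rho$-Hessian Lipschitz functions $f_1,f_2$ on $X\times Y$ such that $f_1$ is convex in $x$, $f_2$ is concave in $y$, and
$$|f_1-f|\le\delta,\qquad |f_2-f|\le\delta.$$
An oracle call at $(x,y)\in X\times Y$ returns the values, gradients and Hessians of $f_1$ and $f_2$ there.

The case $\delta=0$ is the exact second-order oracle. We count oracle calls only, and make no claim about the arithmetic cost of centroids or subproblems.

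We use three standard facts.

**Lemma 2.5**

(a) [Grünbaum, 1960] If a closed half-space does not contain the centroid of a convex body in its interior, then it contains at most a fraction $1-1/e$ of the body's volume.

(b) (Minimax theorem) If $\alpha_1,\dots,\alpha_k$ are affine and $C$ is compact and convex, then some probability vector $\mu$ satisfies $\min_C\sum_i\mu_i\alpha_i=\min_C\max_i\alpha_i$.

(c) If $u$ is uniform on the unit sphere of a $d$-dimensional subspace and $\|w\|\le1$, then $\Pr(|\langle u,w\rangle|\ge s)\le2e^{-ds^2/2}$.

## 3 Low-Dimensional Algorithm and Convergence Analysis

### 3.1 Algorithmic scheme

The algorithm maintains an interval containing the value of the game and tests its midpoint $v$. For a fixed $y$, it drives $f_1(x,y)$ down to about $v$. It then cuts the dual domain and moves $y$ to the new centroid.

The auxiliary point $z$, which provides the acceleration, is not reset when $y$ changes. All the inner problems of a phase therefore share a single distance budget $D^2$.

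We also allow an error in the Hessian. The algorithm only needs a symmetric matrix $H$ with $\|H-\nabla^2_{xx}f_1\|\le\sigma$ at each query, for a known $\sigma\ge0$.

Given $x,z\in X$, $y\in Y$ and $\tau\in(0,1]$, let $\varphi=f_1(\cdot,y)$ and $\bar x=(1-\tau)x+\tau z$. Let $H$ be the approximate Hessian at $(\bar x,y)$. The *Newton step* computes
$$d\in\operatorname*{argmin}_{d:\ \bar x+d\in(1-\tau)x+\tau X}\Big\{\langle\nabla\varphi(\bar x),d\rangle+\tfrac12\langle d,Hd\rangle+\sigma\|d\|^2+\tfrac\rho3\|d\|^3\Big\}.\tag{3.1}$$
With $\lambda=2\sigma+\rho\|d\|$, it returns
$$x^+=\bar x+d,\qquad g=\nabla\varphi(x^+)-\nabla\varphi(\bar x)-Hd-\lambda d,$$
$$A=\frac{\varphi(x^+)-(1-\tau)\varphi(x)}{\tau},\qquad \alpha(w)=A-\frac{\langle g,d\rangle}{\tau}+\langle g,w-z\rangle.$$

Let $\ell=\ln(64M/\epsilon)$ and $B=n\ell^2$.

---

**Algorithm 1** Centroid-Newton

**Initialization:** Choose any $(\hat x,\hat y)\in X\times Y$ and set $[v_-,v_+]=[-M,M]$.

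**While** $v_+-v_->\epsilon$, run the following phase.

**STEP 1:** Set $v=(v_-+v_+)/2$, $\eta=(v_+-v_-)/16$, $q=\rho D^3/\eta$, $s=\sigma D^2/\eta$ and
$$\tau=\min\{1,\ B^{3/7}q^{-2/7},\ (B/s)^{1/2}\},$$
omitting the last entry if $\sigma=0$. Set $X'=X$ and $Y'=Y$. Choose $x=z\in X$, let $y$ be the centroid of $Y$, and clear all records.

**STEP 2:** While $f_1(x,y)>v+2\eta$, take a Newton step and do one of the following.

- *Descent.* If $A\le v+\eta$, set $x\leftarrow x^+$.
- *Primal cut.* Otherwise, record $(y,\alpha)$ and set $X'\leftarrow X'\cap\{\alpha\le v\}$. If $X'$ is empty, go to STEP 4a. If not, replace $z$ by its projection onto $X'$.

**STEP 3:** *Dual cut.* Let $\beta(y')=f_2(x,y)+\langle\nabla_yf_2(x,y),y'-y\rangle$. Record $(x,\beta)$ and set $Y'\leftarrow Y'\cap\{\beta\ge v+4\eta\}$. If the recorded functions satisfy $\max_Y\min_i\beta_i\le v+5\eta$, go to STEP 4b. Otherwise let $y$ be the centroid of $Y'$ and return to STEP 2.

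**STEP 4a:** Find a probability vector $\mu$ with $\sum_i\mu_i\alpha_i\ge v$ on $X$. Set $\hat y=\sum_i\mu_iy_i$ and $v_-=v-\eta$. End the phase.

**STEP 4b:** Find a probability vector $\mu$ with $\sum_i\mu_i\beta_i\le v+5\eta$ on $Y$. Set $\hat x=\sum_i\mu_ix_i$ and $v_+=v+6\eta$. End the phase.

**Output:** $(\hat x,\hat y)$.

---

The vectors $\mu$ exist by Lemma 2.5(b).

### 3.2 Convergence analysis

**Theorem 3.1** Suppose that Assumption 2.3 and Condition 2.4 hold with $0\le\delta\le\epsilon/16$. Then Algorithm 1 returns an $\epsilon$-saddle point after
$$O\Big(n\ell^3+(n\ell^2)^{4/7}Q^{2/7}+\sqrt{n\ell^2\sigma D^2/\epsilon}\Big)$$
oracle calls. For $\sigma=0$, this is $\tilde O(n+n^{4/7}Q^{2/7})$.

**Remark 3.2** The proof uses Lipschitz continuity of the Hessian only in $x$, for each fixed $y$. If $x$ is the smaller variable, the roles of the players can be exchanged.

The last term does not affect the order of the bound when $\sigma\le\rho Dn^{1/7}Q^{-3/7}$. Consider a finite sum with exact values and gradients whose component Hessians are bounded by $B_{\max}$. A uniform sample of $16B_{\max}^2\sigma^{-2}\ln(2m/\zeta)$ components gives error at most $\sigma$ with probability $1-\zeta$ [Xu et al., 2020, Lemma 16]. A union bound over the calls then gives the same iteration bound for a sub-sampled method.

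In every phase we have $\delta\le\eta\le M/8$, $|v|\le M$ and $\ln(4M/\eta)\le\ell$. The first lemma shows that a Newton step either makes a descent or excludes a ball around $z$.

**Lemma 3.3** The Newton step satisfies $\alpha\le\varphi$ on $X$. If $A>v+\eta$, then every $w$ with $\alpha(w)\le v$ satisfies
$$\|w-z\|\ge R:=\min\Big\{\Big(\frac{\eta}{27\rho\tau^2}\Big)^{1/3},\ \Big(\frac{\eta}{18\sigma\tau}\Big)^{1/2}\Big\}.$$

*Proof.* Let $w\in X$ and $w'=(1-\tau)x+\tau w$, so that $w'-x^+=\tau(w-z)-d$. The optimality condition for Eq. (3.1) gives $\langle\nabla\varphi(x^+)-g,\,w'-x^+\rangle\ge0$. By convexity,
$$(1-\tau)\varphi(x)+\tau\varphi(w)\ \ge\ \varphi(w')\ \ge\ \varphi(x^+)+\langle g,\ \tau(w-z)-d\rangle.$$
Rearranging gives $\varphi(w)\ge\alpha(w)$.

Taylor's theorem gives $\|g+\lambda d\|\le\frac\rho2\|d\|^2+\sigma\|d\|=\frac\lambda2\|d\|$. Hence
$$\|g\|\le\tfrac32\lambda\|d\|,\qquad -\langle g,d\rangle\ge\tfrac\lambda2\|d\|^2\ge\tfrac13\|g\|\|d\|.$$
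Now suppose that $A>v+\eta$ and $\alpha(w)\le v$, and put $r=\|w-z\|$. The definition of $\alpha$ gives
$$\|g\|\,r\ \ge\ \eta+\frac{\|g\|\|d\|}{3\tau}.$$
Thus $g\ne0$, $\|d\|\le3\tau r$, and
$$\eta\le\|g\|r\le\tfrac32\big(2\sigma\|d\|+\rho\|d\|^2\big)r\le9\sigma\tau r^2+\tfrac{27}2\rho\tau^2r^3.$$
If $r<R$, both terms on the right are smaller than $\eta/2$, which is a contradiction. ∎

**Lemma 3.4** A phase makes at most $1+9q^{2/3}\tau^{4/3}+18s\tau$ primal cuts.

*Proof.* Suppose that $X'$ is nonempty after $k$ primal cuts, and fix $w$ in it. Let $z_0,\dots,z_k$ be the successive values of $z$. Each $z_i$ with $i\ge1$ is the projection of $z_{i-1}$ onto a convex set containing $w$, and Lemma 3.3 gives $\|z_i-z_{i-1}\|\ge R$. Therefore
$$\|z_i-w\|^2\le\|z_{i-1}-w\|^2-R^2.$$
Summing gives $k\le D^2/R^2\le9q^{2/3}\tau^{4/3}+18s\tau$. This count includes the cuts made at all values of $y$. ∎

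**Lemma 3.5** A phase uses at most $3n\ell+1$ centroids and makes at most $1+\ell/\tau$ descents at each of them.

*Proof.* Suppose that the phase continues after $k$ dual cuts. The concave function $U=\min_i\beta_i$ then satisfies $U(y^\circ)>v+5\eta$ at some $y^\circ\in Y$. Since $\beta_i\ge f_2(x_i,\cdot)$, we also have
$$U\ge-M-\eta\ge v+4\eta-3M\quad\text{on }Y.$$
Put $t=\eta/(4M)$. On the set $(1-t)y^\circ+tY$, concavity gives
$$U\ge v+4\eta+(1-t)\eta-3Mt\ge v+4\eta.$$
Hence $\operatorname{vol}Y'\ge t^n\operatorname{vol}Y\ge e^{-n\ell}\operatorname{vol}Y$. In particular, the next centroid is well defined.

At the centroid $y$ where a dual cut is made, $\beta(y)\le f_1(x,y)+2\delta\le v+4\eta$. If $\beta$ is constant, the phase ends. Otherwise Lemma 2.5(a) applies. Thus $(1-1/e)^k\ge e^{-n\ell}$, which gives $k\le3n\ell$.

For a fixed $y$, the quantity $\varphi(x)-v-\eta$ starts at no more than $2M$. A descent reduces it to at most $1-\tau$ times its previous value, and STEP 2 stops once it is at most $\eta$. This proves the second claim. ∎

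**Proof of Theorem 3.1.** We claim that
$$\min_Xf(\cdot,\hat y)\ge v_-,\qquad \max_Yf(\hat x,\cdot)\le v_+$$
hold throughout. They hold initially because $|f|\le M$. In STEP 4a, concavity of $f$ and Lemma 3.3 give, for all $w\in X$,
$$f(w,\hat y)\ge\sum_i\mu_if(w,y_i)\ge\sum_i\mu_i\alpha_i(w)-\delta\ge v-\eta.$$
In STEP 4b, convexity of $f$ gives, for all $y'\in Y$,
$$f(\hat x,y')\le\sum_i\mu_if(x_i,y')\le\sum_i\mu_i\beta_i(y')+\delta\le v+6\eta.$$
This proves the claim, so the output is an $\epsilon$-saddle point.

Each descent or cut costs $O(1)$ calls. By Lemmas 3.4 and 3.5 and the choice of $\tau$, a phase costs
$$O\big(B/\tau+q^{2/3}\tau^{4/3}+s\tau\big)=O\big(B+B^{4/7}q^{2/7}+\sqrt{Bs}\big).$$
Each phase multiplies $v_+-v_-$ by at most $7/8$, so there are $O(\ell)$ phases. The values of $\eta$ decrease geometrically and stay above $\epsilon/16$. Summing over the phases proves the bound. ∎

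## 4 Dimension-Free Algorithm and Convergence Analysis

For large $n$ we use a Newton extragradient method. The method and its analysis are essentially known [Monteiro and Svaiter, 2012, Lin, Mertikopoulos and Jordan, 2022]. We include the argument to track $\delta$.

### 4.1 Algorithmic scheme

Let $Z=X\times Y$ and $F=(\nabla_xf_1,-\nabla_yf_2)$. The Jacobian $DF$ is $2\rho$-Lipschitz.

---

**Algorithm 2** Newton extragradient

Choose $z_1\in Z$. For $k=1,2,\dots$, do the following.

**STEP 1:** Find $w_k=z_k+d_k\in Z$ such that
$$\langle F(z_k)+DF(z_k)d_k+2\rho\|d_k\|d_k,\ z-w_k\rangle\ge0\quad\text{for all }z\in Z.$$
If $d_k=0$, return $w_k$.

**STEP 2:** Set $\lambda_k=1/(2\rho\|d_k\|)$, and let $z_{k+1}$ be the projection of $z_k-\lambda_kF(w_k)$ onto $Z$.

**STEP 3:** If $S_k:=\sum_{i\le k}\lambda_i\ge2D^2/\epsilon$, return $\bar w_k:=S_k^{-1}\sum_{i\le k}\lambda_iw_i$.

---

The subproblem in STEP 1 need not be monotone when $\delta>0$. It has a solution because it is a variational inequality with a continuous map on a compact convex set.

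### 4.2 Convergence analysis

**Theorem 4.1** Suppose that Assumption 2.3 and Condition 2.4 hold with $\delta\le\epsilon/16$. Then Algorithm 2 returns an $\epsilon$-saddle point after at most $8Q^{2/3}+2$ oracle calls.

*Proof.* Write $w_k=(x_k,y_k)$ and $z=(x,y)\in Z$. Condition 2.4 gives
$$\langle F(w_k),w_k-z\rangle\ge f(x_k,y)-f(x,y_k)-4\delta.\tag{4.1}$$
If $d_k=0$, the left side is nonpositive, and so $\mathrm{GAP}(w_k)\le4\delta$.

Otherwise let $e_k=F(w_k)-F(z_k)-DF(z_k)d_k$, which satisfies $\lambda_k\|e_k\|\le\|d_k\|/2$. Put $r_k=z_{k+1}-w_k$. STEP 1, tested at $z_{k+1}$, and the projection inequality give
$$\lambda_k\langle F(w_k),w_k-z\rangle\le\tfrac12\|z_k-z\|^2-\tfrac12\|z_{k+1}-z\|^2+\langle d_k-\lambda_ke_k,r_k\rangle-\tfrac12\|d_k+r_k\|^2.$$
The last two terms sum to at most $-\frac12\|d_k\|^2+\frac12\|\lambda_ke_k\|^2\le-\frac38\|d_k\|^2$. Summing over the iterations and using Eq. (4.1) and Jensen's inequality yields
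$$S_k\big(\mathrm{GAP}(\bar w_k)-4\delta\big)+\tfrac38\sum_{i\le k}\|d_i\|^2\le D^2.$$
At termination, this gives $\mathrm{GAP}(\bar w_k)\le\epsilon/2+4\delta\le\epsilon$.

Before termination, $4\delta S_k\le D^2/2$ and the gap is nonnegative, so $\sum_i\|d_i\|^2\le4D^2$. Also $\sum_i\|d_i\|^{-1}=2\rho S_k\le4\rho D^2/\epsilon$. Hölder's inequality gives
$$k\le\Big(\sum_i\|d_i\|^2\Big)^{1/3}\Big(\sum_i\|d_i\|^{-1}\Big)^{2/3}\le4Q^{2/3}.$$
Each iteration makes two calls. ∎

## 5 Hard Instance and Lower Bound Analysis

### 5.1 Construction

The instance has $N$ primal blocks, each a chain of $K$ coordinates. The surrogate $f_2$ hides the $j$-th dual coordinate until block $j$ has been traversed. The surrogate $f_1$ hides block $j+1$ until that dual coordinate has been found. The key property is that the errors caused by this hiding do not add up over the blocks.

Fix integers $N,K\ge1$ and $\theta\in(0,1/24]$. Put $T=NK$ and $b=\theta/(6K)$. The variables are $a=(a_{j,i})_{j\le N,\,i\le K}$ and $t=(t_1,\dots,t_{N-1})$, with the convention $t_N=0$. On the box
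$$a\in[-2b,2]^T,\qquad t\in[-2\theta,2]^{N-1},$$
define, for $1\le j\le N$,
$$\xi_j=\min_{j'\le j,\ i\le K}(a_{j',i}+4bi),\qquad P_j=\max\{0,\,1-t_1,\dots,1-t_j\}.$$
These sequences satisfy
$$3\ge\xi_1\ge\dots\ge\xi_N\ge0,\qquad 0\le P_1\le\dots\le P_N,\qquad 1\le P_N\le1+2\theta.$$
With $P_0=0$ and $\xi_{N+1}=0$, let
$$\Gamma(\xi,P)=-\sum_{j=1}^N\xi_j(P_j-P_{j-1})=-\sum_{j=1}^NP_j(\xi_j-\xi_{j+1}).\tag{5.1}$$
Applying the truncations entrywise, set
$$G_0=\Gamma(\xi,P),\qquad G_1=\Gamma\big(\xi,\min\{P,1-2\theta\}\big),\qquad G_2=\Gamma\big((\xi-\theta)_+,P\big).$$

Let $\Pi$ clip each coordinate to the box. For $\nu=0,1,2$, extend these functions to the whole space by
$$E_\nu(a,t)=G_\nu(\Pi a,\Pi t)+3\|a-\Pi a\|_1-3\|t-\Pi t\|_1.$$

We call $b$ the *width* of an $a$-coordinate and $\theta$ the width of a $t$-coordinate. Fix a $C^\infty$ probability density $h$ supported in $[-\frac12,\frac12]$ with $I:=\int(h')^2/h<\infty$. Let $\kappa$ be the density of a random vector with independent coordinates, each drawn from $h$ and multiplied by its width. Set
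$$\bar E_\nu=E_\nu*\kappa*\kappa.$$
This smoothing moves each coordinate by at most its width.

Finally, let $X$ and $Y$ be the centered balls of radius $D/2$. For orthonormal families $(u_{j,i})$ in $\mathbb R^m$ and $(v_j)$ in $\mathbb R^n$, put
$$a_{j,i}=\frac{2\sqrt T}{D}\langle u_{j,i},x\rangle,\qquad t_j=\frac{2\sqrt N}{D}\langle v_j,y\rangle,\qquad f_\nu(x,y)=2\epsilon\,\bar E_\nu(a,t).\tag{5.2}$$
The true payoff is $f=f_0$.

### 5.2 Complexity analysis

**Theorem 5.1** There are absolute constants $c,C>0$ with the following property. Let $n\ge1$ and $\delta=\gamma\epsilon$, where $0<\gamma\le1$ and $\gamma^2Q\ge C$. Put $\tilde n=\max\{1,\gamma^2n/\ln Q\}$, and let $m$ be at least a sufficiently large polynomial in $Q$. Consider any randomized algorithm that makes fewer than
$$c\,\min\big\{\tilde n^{4/7}(\gamma^2Q)^{2/7},\ (\gamma^2Q)^{2/3}\big\}$$
oracle calls. Then some instance satisfying Assumption 2.3 with $M=\rho D^3$ and Condition 2.4 makes its output have gap larger than $\epsilon$ with probability at least $3/4$.

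**Corollary 5.2** Fix $\gamma\in(0,1/16]$. Let $\delta=\gamma\epsilon$ and $M\ge\rho D^3$, and let $Q$ and $m$ be as in Theorem 5.1. For every $n\ge1$, the deterministic complexity and the randomized complexity with success probability $2/3$ are both
$$\tilde\Theta\big(\min\{n^{4/7}Q^{2/7},\ Q^{2/3}\}\big).$$

*Proof.* If $n\le Q^{2/3}$, then $n\le n^{4/7}Q^{2/7}\le Q^{2/3}$, and Theorem 3.1 gives the upper bound. Otherwise Theorem 4.1 gives it. Theorem 5.1 gives the lower bound. ∎

**Remark 5.3** Theorem 5.1 also applies to errors much smaller than $\epsilon$. For large $n$, it rules out the rate $\tilde O(Q^{2/5})$ once $\delta/\epsilon\ge Q^{-1/5+c'}$ for a fixed $c'>0$. We do not claim that its dependence on $\gamma$ is sharp, and it says nothing about $\delta=0$.

**Lemma 5.4** The functions in Eq. (5.2) have the following properties.

(a) $f_0$ and $f_1$ are convex in $x$, and $f_0$ and $f_2$ are concave in $y$.

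(b) $|f_1-f_0|\le24\theta\epsilon$ and $|f_2-f_0|\le24\theta\epsilon$. On $X\times Y$, $|f_0|\le36\epsilon T$.

(c) Each $f_\nu$ is Hessian Lipschitz with constant $C_0\,\epsilon N^{3/2}K^{7/2}/(\theta^2D^3)$, where $C_0$ is an absolute constant.

*Proof.* (a) Each $\xi_j$ is concave in $a$, and each $P_j$ is convex in $t$. The truncated sequences remain nonnegative and monotone. The first form of Eq. (5.1) therefore shows that $G_0$ and $G_1$ are convex in $a$. The second form shows that $G_0$ and $G_2$ are concave in $t$.

The increments of $P$ sum to at most $2$, and the decrements of $\xi$ sum to at most $3$. Hence every $G_\nu$ is $2$-Lipschitz in $a$ and $3$-Lipschitz in $t$ for the $\ell_\infty$-norm.

For $a'$ in the box, $\|a-a'\|_1=\|a-\Pi a\|_1+\|\Pi a-a'\|_1$. It follows that
$$G_\nu(\Pi a,\Pi t)+3\|a-\Pi a\|_1=\min_{a'\text{ in the box}}\big\{G_\nu(a',\Pi t)+3\|a-a'\|_1\big\}.$$
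The right side is convex in $a$ for $\nu=0,1$. The symmetric argument gives concavity in $t$ for $\nu=0,2$. Convolution and linear substitution preserve these properties.

(b) The truncation lowers each $P_j$ by at most $4\theta$, so the second form of Eq. (5.1) gives $|G_1-G_0|\le4\theta\xi_1\le12\theta$. The first form gives $|G_2-G_0|\le\theta P_N\le2\theta$. The penalty terms are common to the three functions, which proves the first two bounds.

On $X\times Y$ we have $\|a\|_1\le T$ and $\|t\|_1\le N$. After the smoothing shifts, each penalty is at most $6T$, and $|G_0|\le6$. Thus $|f_0|\le2\epsilon\cdot18T$.

(c) For a direction $e$, the score $\partial_e\kappa/\kappa$ is a sum of independent centered terms, with variance at most $I\|e\|^2/b^2$. By the Cauchy–Schwarz inequality, $\|\partial_e\kappa\|_{L^1}\le\sqrt I\,\|e\|/b$. Hence every $L$-Lipschitz function $\Psi$ satisfies
$$|\partial_e^3(\Psi*\kappa*\kappa)|=|\partial_e\Psi*\partial_e\kappa*\partial_e\kappa|\le LI\|e\|^3/b^2.$$
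Apply this with $L=5$ to $G_\nu\circ\Pi$. The penalties are sums of univariate $3$-Lipschitz functions. For them, apply the one-dimensional bound to each term and use $\sum_i|e_i|^3\le\|e\|^3$. This gives $|\partial_e^3\bar E_\nu|\le8I\|e\|^3/b^2$.

By polarization, the third derivative has norm $O(b^{-2})$. The map $(x,y)\mapsto(a,t)$ has norm $2\sqrt T/D$. Substituting $b=\theta/(6K)$ and $T=NK$ proves (c). ∎

Order the $W=T+N-1$ coordinates as
$$a_{1,1},\dots,a_{1,K},\ t_1,\ a_{2,1},\dots,a_{2,K},\ t_2,\ \dots,\ a_{N,1},\dots,a_{N,K}.$$
Call a coordinate *small* if its absolute value is less than its width.

**Lemma 5.5** Suppose that all coordinates in positions $k,\dots,W$ are small at some point. In a neighborhood of that point, $\bar E_1$ and $\bar E_2$ are unchanged when the coordinates in positions greater than $k$ are replaced by zero.

*Proof.* Consider the set on which the coordinates in positions $k,\dots,W$ are at most twice their widths in absolute value. It suffices to show that, on this set, $E_1$ and $E_2$ do not depend on positions greater than $k$. Those coordinates are neither clipped nor penalized, so we only need to examine $G_1$ and $G_2$. We use two observations.

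1. If $|t_j|\le2\theta$, which always holds for $j=N$, then $\min\{P_{j'},1-2\theta\}=1-2\theta$ for all $j'\ge j$. So $G_1$ depends only on $\xi_1,\dots,\xi_j$ and $t_1,\dots,t_{j-1}$.
2. If $|a_{j,K}|\le2b$, then $\xi_{j'}\le2b+4bK\le\theta$ for all $j'\ge j$. So $G_2$ depends only on the first $j-1$ blocks and $t_1,\dots,t_{j-1}$.

Suppose that position $k$ holds $t_j$. Then the claim follows from observation 1 for $j$ and observation 2 for $j+1$.

Suppose instead that position $k$ holds $a_{j,i}$. Both observations apply to $j$. Moreover, for $i'>i$,
$$a_{j,i'}+4bi'\ge2b+4bi\ge a_{j,i}+4bi.$$
Hence $\xi_j$ does not depend on the later coordinates of its block, and the claim follows. ∎

**Lemma 5.6** If $a_{N,K}$ is small at $\hat x$, then $\mathrm{GAP}(\hat x,\hat y)>\epsilon$ for every $\hat y\in Y$.

*Proof.* There is a point $x^\circ\in X$ with all $a_{j,i}=1$, and a point $y^\circ\in Y$ with $t_1=\dots=t_{N-1}=1$.

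Throughout the smoothing neighborhood of $(x^\circ,\hat y)$, the $a$-penalty vanishes and every $\xi_j\ge1$. Hence $E_0\le-P_N\le-1$.

Throughout the smoothing neighborhood of $(\hat x,y^\circ)$, the $t$-penalty vanishes, $P_j\le\theta$ for $j<N$, $P_N=1$ and $\xi_N\le\theta$. Hence $E_0\ge-3\theta-\theta$.

Therefore
$$\mathrm{GAP}(\hat x,\hat y)\ge f(\hat x,y^\circ)-f(x^\circ,\hat y)\ge2\epsilon(1-4\theta)>\epsilon.\qquad∎$$

**Proof of Theorem 5.1.** Put $\theta=\gamma/24$, $\Lambda=4\ln(32Q^2)$ and $Q'=c_1\gamma^2Q$, where $c_1=\min\{1/36,\ 1/(576C_0)\}$. Take $C=1/c_1$, so that $Q'\ge1$. Choose
$$N=\max\Big\{1,\ \big\lfloor\min\{n\theta^2/\Lambda,\ Q'^{2/3}\}\big\rfloor\Big\},\qquad K=\Big\lfloor\big(Q'/N^{3/2}\big)^{2/7}\Big\rfloor\ge1.$$
Then $T\le N^{3/2}K^{7/2}\le Q'$. By Lemma 5.4, the instance satisfies Assumption 2.3 with $M=\rho D^3$ and Condition 2.4 with $\delta=\gamma\epsilon$.

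Also $T\ge\frac12N^{4/7}Q'^{2/7}$, which is at least the bound in the theorem when $c$ is small enough. It remains to show that fewer than $T$ calls do not suffice. We require $m\ge\Lambda T/b^2$, a quantity that is polynomially bounded in $Q$.

Draw the two orthonormal families independently and uniformly at random, and fix the algorithm's random seed. Pad its run to $W-1$ queries and regard its output as query $W$. Define a *truncated run*, in which query $k$ is answered using the functions whose coordinates in positions greater than $k$ are replaced by zero.

In the truncated run, query $k$ depends only on the directions in positions less than $k$. Conditionally on these, each remaining direction is uniform on the unit sphere of a subspace. This subspace has dimension at least $m/2$ for a primal direction. Dual directions exist only if $N>1$, in which case $N\le n\theta^2/\Lambda$ and their subspace has dimension at least $n/2$.

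By Lemma 2.5(c), a given coordinate in position at least $k$ fails to be small at query $k$ with probability at most
$$2e^{-mb^2/(4T)}\quad\text{or}\quad2e^{-n\theta^2/(4N)},$$
according to its type. Both are at most $2e^{-\Lambda/4}=1/(16Q^2)$.

There are at most $W^2\le4Q^2$ pairs of a query and a coordinate. With probability at least $3/4$, therefore, all coordinates in positions at least $k$ are small at query $k$, for every $k\le W$. On this event, Lemma 5.5 and induction on $k$ show that the true run equals the truncated run. In particular, $a_{N,K}$ is small at the output, and Lemma 5.6 shows that the gap exceeds $\epsilon$.

Averaging over the seed yields a fixed instance on which the algorithm fails with probability at least $3/4$. ∎

### 5.3 Higher-order oracles

**Theorem 5.7** Fix an integer $p\ge2$ and $\gamma\in(0,1/16]$. In Assumption 2.3 and Condition 2.4, require $\rho$-Lipschitz $p$-th derivatives instead of Hessians, and let the oracle return all derivatives up to order $p$. Put $Q=\rho D^{p+1}/\epsilon$ and $\delta=\gamma\epsilon$, and let $M\ge\rho D^{p+1}$. If $Q$ is sufficiently large and $m$ is at least a sufficiently large polynomial in $Q$, then for every $n$ the deterministic and randomized complexities are
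$$\tilde\Theta\Big(\min\Big\{n^{\frac{2p}{3p+1}}Q^{\frac2{3p+1}},\ Q^{\frac2{p+1}}\Big\}\Big).$$

*Proof.* We list the changes, with constants depending on $p$.

In Eq. (3.1), minimize the $p$-th order Taylor polynomial plus $\frac{\rho}{p+1}\|d\|^{p+1}$. Let $g$ be $\nabla\varphi(x^+)$ minus the gradient of this model at $d$, and let $\lambda=\rho\|d\|^{p-1}$. Then $\|g+\lambda d\|\le\lambda\|d\|/2$ still holds, and Lemma 3.3 gives $R=\Omega\big((\eta/(\rho\tau^p))^{1/(p+1)}\big)$. With $q=\rho D^{p+1}/\eta$, a phase costs $O\big(B/\tau+(q\tau^p)^{2/(p+1)}\big)$. Choosing $\tau=\min\{1,(B^{p+1}/q^2)^{1/(3p+1)}\}$ gives the total $\tilde O\big(n+n^{2p/(3p+1)}Q^{2/(3p+1)}\big)$. The additive $n$ is dominated when $n\le Q^{2/(p+1)}$.

In Algorithm 2, use the Taylor polynomial of $F$ of order $p-1$, the regularizer $2\rho\|d\|^{p-1}d$, and $\lambda_k=1/(2\rho\|d_k\|^{p-1})$. The inequality $\lambda_k\|e_k\|\le\|d_k\|/2$ still holds, and Hölder's inequality gives $O(Q^{2/(p+1)})$ calls.

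In the lower bound, convolve with $p$ kernels, each moving a coordinate by at most $1/p$ of its width. The derivative of order $p+1$ is then $O(b^{-p})$, and the smoothness requirement becomes $N^{(p+1)/2}K^{(3p+1)/2}\le c_p\gamma^pQ$. Lemmas 5.5 and 5.6 are unchanged. Choosing $N$ and then $K$ as large as allowed gives the stated bound. ∎

## 6 Conclusions

Convex-concave problems with a Lipschitz Hessian and an $n$-dimensional player can be solved with $\tilde O(n+n^{4/7}Q^{2/7})$ second-order oracle calls. When the players' surrogate payoffs are accurate to a small fixed fraction of $\epsilon$ and the other dimension is large, the better of this method and Newton extragradient is optimal up to logarithms for every $n$.

Our lower bound does not cover exact oracles. It shows that any method with a polynomially better guarantee must give up this robustness. The optimal dependence on $n$ at $\delta=0$ remains open, as does the sharp dependence on $\delta/\epsilon$.
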